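\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Counting Proof of the Efficiency Bound for Quantized VCG Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantized Vickrey-Clarke-Groves (VCG) mechanism cuts a divisible resource into $M$ equal units and allocates them among $N$ agents subject to polymatroid constraints. Ge and Berry stated a lower bound on its efficiency when the utilities are nonnegative and concave with slopes between two positive constants, the rank function $f$ has minimum distance $\triangle f>0$, and $M\ge 2/\triangle f$. We give a short, self-contained proof of this bound. Rounding the optimal allocation up uses at most $M+N-1$ units. Of these, $M$ can be kept, including the two most valuable, and the bound follows by counting. The proof also avoids a step of the original argument that is false in general. Under the same assumptions, it shows that the efficiency always exceeds $2/3$.
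\end{abstract}

\maketitle

\section{Introduction}
When a network resource is shared among self-interested agents, the VCG mechanism \cite{vickrey,clarke,groves} maximizes social welfare and makes truthful reporting a dominant strategy. If the resource is divisible, however, each report is an entire function. Selling the resource in $M$ equal units shortens the report to at most $M$ numbers, and the question is then how much welfare is lost.

For a single resource and $N$ agents, Ge and Berry \cite{gb18} showed that a fraction $M/(M+N-1)$ of the welfare is retained. In \cite{gb19} they turned to polymatroid environments. The main result there, Theorem~3.10, is the efficiency bound that appears below as Theorem~\ref{thm:main}.

Their argument, the only one we know of, rounds the optimal allocation \emph{down}. To assign the leftover units, it shows that the quantized region is an integral polymatroid, and appeals to standard results on residual polymatroids and their dominant faces. It then replaces the utilities by tangent lines and minimizes the resulting ratio over two parameters, in two cases. One inequality in that calculation can fail (Example~\ref{ex:gap}).

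Here we round \emph{up} and discard units. The welfare of the resulting allocation and an upper bound on the optimal welfare are then read off from the same list of numbers, so comparing them is a matter of counting.

This paper contributes the following:
\begin{itemize}
\item We prove the bound of \cite{gb19} under its original assumptions, using one elementary lemma and no outside results. We need no integrality theorem, residual polymatroid, greedy algorithm, linearization or case analysis.
\item Under those assumptions, the same proof gives a stronger bound, which is greater than $2/3$ for any number of agents (Corollary~\ref{cor:k}).
\end{itemize}

Several ingredients come from earlier work. The surrogate marginal utilities, the idea of exploiting the two largest bids, and the bound $N-1$ on the number of units affected by rounding are all in \cite{gb19}.\footnote{We quote \cite{gb18} as it is reported in \cite{gb19}, and claim no priority for the counting argument in the single-resource case.} The minimum distance is due to Salimi, M\'edard and Cui \cite{smc}. Our lemma is a quantitative form of the classical fact that the tight sets of a strictly submodular function are nested; see Shapley \cite{shapley}. Using a largest tight set to measure a maximal vector below a given bound is a standard device in the theory of polymatroids \cite{edmonds}. We apply it to sets with less than one unit of slack.

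Sect.~2 sets up the model, Sect.~3 contains the proof and its consequences, and Sect.~4 concludes.

\emph{Notations:} The set of agents is $\cN=\{1,\dots,N\}$. For a vector ${\bf z}$ and $S\subseteq\cN$, let $z(S)=\sum_{n\in S}z_n$. Floors, ceilings and inequalities of vectors are coordinatewise, and $[t]^+=\max\{t,0\}$.

\section{Model and Background}
\subsection{Polymatroids}
For a set function $f:2^{\cN}\to\mathbb{R}$, write
\begin{align*}
D_f(S,T)&=f(S)+f(T)-f(S\cap T)-f(S\cup T),\\
P_f&=\{{\bf z}\in\mathbb{R}_+^N \mid z(S)\le f(S)\ \text{for all } S\subseteq\cN\}.
\end{align*}
We take $P_f$ to be a \emph{polymatroid} of total capacity one. That is, $f$ is non-decreasing and submodular ($D_f\ge0$), with $f(\emptyset)=0$ and $f(\cN)=1$.

\begin{definition}[\cite{smc}]
The \emph{minimum distance} $\triangle f$ is the least value of $D_f(R\cup\{i\},R\cup\{j\})$ over all $R\subseteq\cN$ and distinct $i,j\notin R$.
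\end{definition}

As in \cite{gb19}, we assume that $\triangle f>0$. We also take $N\ge2$, since a lone agent receives the whole resource and nothing is lost.

\subsection{Social Welfare Maximization Problem}
Agent $n$ has a utility function $u_n$ on $[0,1]$, and the allocator seeks a point of $P_f$ with the largest total utility.

\begin{assumption}\label{as:u}
Each $u_n$ is nonnegative and concave. There are constants $0<\beta<\alpha$ such that, for all $n$ and $0\le s\le t\le1$,
\[
\beta(t-s)\le u_n(t)-u_n(s)\le\alpha(t-s).
\]
\end{assumption}

This covers the condition $\beta<u_n'<\alpha$ of \cite{gb19}. We measure all allocations in units of size $1/M$, where $M$ is a positive integer. The feasible region is then $P_g$ with $g=Mf$, and the welfare of ${\bf z}\in P_g$ is
\[
W({\bf z})=\sum_{n=1}^N u_n(z_n/M).
\]
Let $W^*$ be the maximum of $W$ over $P_g$.

\subsection{Quantized VCG Mechanism}
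The mechanism of \cite{gb19} fixes an integer $M\ge2/\triangle f$. It allows the nonnegative integer vectors ${\bf y}$ with $y(S)\le\lfloor Mf(S)\rfloor$ for all $S$, which are exactly the integer points of $P_g$. It selects one that maximizes the reported welfare, and charges VCG payments. Its \emph{efficiency} is defined as $W_Q/W^*$, where $W_Q$ is the maximum of $W$ over the integer points of $P_g$ \cite[Sect.~3.4]{gb19}.

The \emph{value} of the $m$th unit of agent $n$ is its surrogate marginal utility
\[
\hat v_{nm}=u_n\Big(\frac mM\Big)-u_n\Big(\frac{m-1}M\Big)-\frac\beta M,\qquad 1\le m\le M.
\]
We define this whether or not the agent can feasibly receive $m$ units. By Assumption~\ref{as:u}, the values lie in $[0,(\alpha-\beta)/M]$ and are non-increasing in $m$.

We identify ${\bf y}\in\{0,\dots,M\}^N$ with the set consisting of the first $y_n$ units of each agent $n$, and write $B({\bf y})$ for the total value of these units. Let $C=\beta+\sum_n u_n(0)\ge\beta$. The values telescope, so
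\begin{equation}\label{eq:welfare}
W({\bf y})=C+B({\bf y})\qquad\text{whenever } y(\cN)=M.
\end{equation}

\section{Efficiency of Quantized VCG}
\subsection{Saturated Sets}
Given ${\bf z}\in P_g$, the \emph{slack} of a set $S$ is $g(S)-z(S)$. Call $S$ \emph{saturated} at ${\bf z}$ if its slack is less than $1$. The empty set is always saturated. An agent can feasibly take one more unit exactly when she belongs to no saturated set.

\begin{lemma}\label{lem:chain}
If $M\ge2/\triangle f$, then:
\begin{itemize}
\item[(a)] $g(\{n\})\ge2(N-1)$ for every agent $n$;
\item[(b)] at any ${\bf z}\in P_g$, the saturated sets are nested.
\end{itemize}
\end{lemma}
\begin{proof}
For $i\notin R$, the gain $g(R\cup\{i\})-g(R)$ drops by at least $M\triangle f\ge2$ whenever an agent other than $i$ joins $R$. Add the members of $S\setminus T$ one at a time, in the same order, to $S\cap T$ and to $T$. At each step the two sets differ by $T\setminus S$, so the first gains at least $2|T\setminus S|$ more than the second. Summing over the steps gives
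\[
D_g(S,T)\ge2\,|S\setminus T|\,|T\setminus S|.
\]
For (a), take $S=\{n\}$ and $T=\cN\setminus\{n\}$, and use $g(T)\le g(\cN)$. For (b), note that $z(S)+z(T)=z(S\cap T)+z(S\cup T)\le g(S\cap T)+g(S\cup T)$. Hence the slacks of $S$ and $T$ sum to at least $D_g(S,T)$, which is at least $2$ unless one set contains the other.
\end{proof}

\subsection{Efficiency Analysis}
\begin{theorem}[{\cite[Theorem 3.10]{gb19}}]\label{thm:main}
Suppose that Assumption~\ref{as:u} holds, $\triangle f>0$ and $M\ge2/\triangle f$. Then
\begin{equation}\label{eq:main}
\frac{W_Q}{W^*}\ge\frac{M\beta+2(\alpha-\beta)}{M\alpha+2(\alpha-\beta)-[M-N+1]^+(\alpha-\beta)}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Round up.} Let ${\bf x}$ maximize $W$ over $P_g$. No coordinate of ${\bf x}$ can be increased, so every agent lies in a set of zero slack. These sets are nested by Lemma~\ref{lem:chain}(b), so the largest is $\cN$, and $x(\cN)=M$. Thus ${\bf c}=\lceil{\bf x}\rceil$ has between $M$ and $M+N-1$ units. Since each $u_n(t)-\beta t$ is non-decreasing,
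\begin{equation}\label{eq:upper}
W^*=\beta+\sum_{n=1}^N\Big(u_n\Big(\frac{x_n}M\Big)-\beta\frac{x_n}M\Big)\le C+B({\bf c}).
\end{equation}

\emph{Keep $M$ units.} Start with the two most valuable units of ${\bf c}$, breaking ties in favor of smaller $m$. They form an allocation because $\hat v_{nm}$ is non-increasing in $m$, and it is feasible by Lemma~\ref{lem:chain}(a) and the monotonicity of $g$. Extend it to a maximal integer vector ${\bf y}\in P_g$ with ${\bf y}\le{\bf c}$, and let $T$ be the largest set saturated at ${\bf y}$. By Lemma~\ref{lem:chain}(b), an agent $n\notin T$ lies in no saturated set, so maximality forces $y_n=c_n\ge x_n$. Therefore
\[
y(\cN)>g(T)-1+x(\cN\setminus T)\ge x(\cN)-1=M-1,
\]
and so $y(\cN)=M$.

\emph{Count.} Let $a\le(\alpha-\beta)/M$ be the value of the second of the two starting units. Then $B({\bf y})\ge2a$. Also, ${\bf y}$ omits at most $N-1$ units of ${\bf c}$, each of value at most $a$. By (\ref{eq:welfare}) and (\ref{eq:upper}),
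\begin{align*}
\frac{W^*}{W_Q}\le\frac{C+B({\bf c})}{C+B({\bf y})}
&\le1+\frac{(N-1)a}{\beta+2a}\\
&\le1+\frac{(N-1)(\alpha-\beta)}{M\beta+2(\alpha-\beta)},
\end{align*}
as $a/(\beta+2a)$ increases with $a$. Lemma~\ref{lem:chain}(a) gives $M\ge N-1$, so the denominator of the bound in (\ref{eq:main}) is $M\beta+(N+1)(\alpha-\beta)$. Taking reciprocals proves (\ref{eq:main}).
\end{proof}

The same proof gives more if we start with more than two units.

\begin{corollary}\label{cor:k}
Under the assumptions of Theorem~\ref{thm:main}, let $k=\min_n\lfloor Mf(\{n\})\rfloor$. Then $k\ge2(N-1)$ and
\[
\frac{W_Q}{W^*}\ge\frac{M\beta+k(\alpha-\beta)}{M\beta+(k+N-1)(\alpha-\beta)}>\frac23.
\]
\end{corollary}
\begin{proof}
We have $2(N-1)\le k\le M$ by Lemma~\ref{lem:chain}(a), and every allocation of $k$ units is feasible. In the proof above, start with the $k$ most valuable units of ${\bf c}$, and let $a$ be the least of their values. Then $B({\bf y})\ge ka$, so the last display of that proof holds with $k$ in place of $2$. This is the first inequality. Since $\beta>0$, the resulting bound exceeds $k/(k+N-1)\ge2/3$.
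\end{proof}

\textit{Remark 1:} An example in \cite{gb19} shows that (\ref{eq:main}) is tight for $N=2$ and $M=3$. For $N\ge3$ we have $k\ge4$, so Corollary~\ref{cor:k} shows that (\ref{eq:main}) is not tight.

\subsection{Discussion}
Nothing in this subsection is needed for the results above. We first explain why we did not simply shorten the calculation in \cite{gb19}. In our notation, put $\ell_n=\lfloor x_n\rfloor$ and $s_n=u_n'(\ell_n/M)$. That calculation bounds the efficiency below by
\begin{equation}\label{eq:old}
\frac{\sum_n\ell_ns_n+\beta\sum_n(x_n-\ell_n)}{\sum_nx_ns_n},
\end{equation}
and then uses, as its inequality (18),
\begin{equation}\label{eq:false}
\sum_n\ell_ns_n\ge2\max_ns_n+\beta\Big(\sum_n\ell_n-2\Big).
\end{equation}
The reason given is that the mechanism accepts the two largest bids. However, $\lfloor{\bf x}\rfloor$ need not contain the corresponding units.

\begin{example}\label{ex:gap}
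Let $N=M=2$ and $f(S)=1$ for all nonempty $S$, so that $\triangle f=1$. Take $u_1(t)=3t-t^2$, $u_2(t)=4t-t^2$, $\beta=1/2$ and $\alpha=5$. Then ${\bf x}=(1/2,3/2)$, $(\ell_1,\ell_2)=(0,1)$ and $s_1=s_2=3$. Inequality (\ref{eq:false}) reads $3\ge11/2$. Moreover, (\ref{eq:old}) equals $7/12$, which is below the bound $20/29$ in (\ref{eq:main}). Hence no other estimate of (\ref{eq:old}) can yield the theorem.
\end{example}

Second, \cite{gb19} computes the allocation greedily: among the agents who can feasibly take another unit, one whose next unit is most valuable receives it. Lemma~\ref{lem:chain} also shows directly that this rule attains $W_Q$.

To see this, fix $t\ge0$. Let ${\bf z}$ be the greedy allocation at the first moment when no feasible next unit has value above $t$, so that all units of ${\bf z}$ have value above $t$. Let $T$ be the largest set saturated at ${\bf z}$. An agent outside $T$ has no further unit of value above $t$, and every integer ${\bf y}\in P_g$ satisfies $y(T)\le z(T)$. So ${\bf y}$ has at most $z(\cN)$ units of value above $t$. Integrating over $t$ shows that the greedy rule maximizes $B$. Finally, at both the greedy outcome and an optimal integer allocation, every agent lies in a saturated set. Hence $\cN$ is saturated, both allocations have $M$ units, and (\ref{eq:welfare}) gives the claim.

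\section{Conclusion}
We proved the efficiency bound of Ge and Berry by rounding the optimum up and discarding at most $N-1$ units, while keeping the two most valuable. The condition $M\ge2/\triangle f$ enters only through Lemma~\ref{lem:chain}. Under the same assumptions, the argument gives an efficiency above $2/3$. We have not determined the exact worst-case efficiency for three or more agents.

\begin{thebibliography}{9}
\bibitem{vickrey}
W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16(1):8--37, 1961.

\bibitem{clarke}
E. H. Clarke. Multipart pricing of public goods. \emph{Public Choice}, 11:17--33, 1971.

\bibitem{groves}
T. Groves. Incentives in teams. \emph{Econometrica}, 41(4):617--631, 1973.

\bibitem{gb18}
H. Ge and R. A. Berry. Dominant strategy allocation of divisible network resources with limited information exchange. In \emph{Proc. IEEE INFOCOM}, 2018.

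\bibitem{gb19}
H. Ge and R. A. Berry. Quantized VCG mechanisms for polymatroid environments. In \emph{Proc. ACM MobiHoc}, pages 261--270, 2019. arXiv:1904.11663. Numbering refers to the arXiv version.

\bibitem{smc}
A. Salimi, M. M\'edard, and S. Cui. On the representability of integer polymatroids: Applications in linear code construction. In \emph{Proc. 53rd Annual Allerton Conference on Communication, Control, and Computing}, 2015.

\bibitem{shapley}
L. S. Shapley. Cores of convex games. \emph{International Journal of Game Theory}, 1:11--26, 1971.

\bibitem{edmonds}
J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.
\end{thebibliography}

\end{document}
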